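# THE SIZE OF SEPARABLE AND AFFINE LINEAR PROGRAMS FOR MARKOV DECISION CHAINS

Claude

*Autonomous unpublished manuscript*

Hordijk and Kallenberg obtain an average optimal policy of an $N$-state Markov decision process from one linear program with $2N-1$ equations and two variables per action. Their program is *separable*: the right-hand side is fixed and each action supplies its own columns. We study separable programs that work for all real data and any number of actions. They need $2N-1$ equations, even for deterministic processes. If $N\ge3$ and the columns are continuous in the transition probabilities, one variable per action is not enough. For bias optimality no such program exists, even with two states. For programs that are not necessarily separable but have coefficients affine in the rewards, bias optimality requires $(m-3)/7$ equations on a two-state example with $m$ competing actions; $m+1$ equations suffice for that example.

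(MARKOV DECISION CHAINS; LINEAR PROGRAMMING; LOWER BOUNDS)

## 1. Introduction

A discounted Markov decision problem with $N$ states is solved by a linear program with $N$ equations and one variable per action (d'Epenoux [12]). The same size suffices for the average reward when all chains are irreducible (Manne [16]). The multichain case was treated by Denardo and Fox [11], and Hordijk and Kallenberg [15] proved that an optimal policy can be read from any extreme optimal solution of a single program. That program is about twice as large in both directions: it has $2N$ equations, one of them redundant, and two variables per action.

The classical methods for more selective criteria take a different form. Denardo [10] finds a bias optimal policy by solving three problems in succession, and O'Sullivan and Veinott [19] solve a sequence of programs for the higher criteria. Hordijk, Dekker and Kallenberg [14] compute with rational functions of the discount factor. Grand-Clément and Petrik [13] choose a discount factor from the encoding length of the data.

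This suggests two questions about [15]. Is the doubling necessary? And can one program, with a number of equations that depends only on $N$, give a bias optimal policy? For programs assembled action by action, as those of [12], [15] and [16] are, we show that $2N-1$ is the exact minimum number of equations and that bias optimality cannot be attained. The second answer is also negative for all programs whose coefficients are affine in the rewards.

We know of no earlier bounds of this kind for Markov decision chains. The nearest results are in discrete geometry. Matoušek and Tancer [18] construct $d$-collapsible complexes that need dimension $2d-1$ to be represented by convex sets. Matoušek and Škovroň [17] show that breaking ties in an abstract LP-type problem may multiply its combinatorial dimension by a constant greater than one. In our setting, breaking the ties between average optimal policies by the bias raises the number of equations from a constant to infinity. Bias optimal policies depend discontinuously on the data, and Boone and Tuynman [5] study what this implies for learning. Discontinuity alone does not answer our questions, because solutions of linear programs can also be discontinuous.

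Section 2 contains the definitions and a summary of the results. The average reward is treated in §3 and the bias in §4.

## 2. Preliminaries

### 2.1 *The Model*

The states are $1,\dots,N$. We identify an *action* with a triple $(i,r,p)$: the state $i$ in which it is available, its reward $r\in\mathbf R$, and the distribution $p$ of the next state. A *model* is a finite set $T$ of actions with at least one action in each state. It is *deterministic* if each $p$ is a unit vector. The *loop* $\ell_i(r)$ earns $r$ and stays in state $i$.

Only pure and stationary policies are needed, so a *policy* $f$ is a subset of $T$ with exactly one action in each state. Let $r(f)$, $P^*(f)$ and $D(f)$ be its reward vector, stationary matrix and deviation matrix. Its *average reward* is $\phi(f)=P^*(f)r(f)$ and its *bias* is $u(f)=D(f)r(f)$.

A policy is *average optimal* if it maximizes $\phi(f)$ in every component. It is *bias optimal* if, in addition, it maximizes $u(f)$ in every component among the average optimal policies. Such policies exist (Blackwell [3]).

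### 2.2 *The Programs*

A program with $d$ equations has the form

$$\text{maximize } c^Tz\quad\text{subject to } Az=b,\quad z\ge0,$$

with $b\in\mathbf R^d$. The *column* of the variable $z_j$ is the vector $(A_j,c_j)\in\mathbf R^{d+1}$.

DEFINITION. A *separable formulation* with $d$ equations consists of a vector $b\in\mathbf R^d$, finitely many common columns, and a rule that assigns finitely many columns to every possible action. For a finite set $S$ of actions, $LP(S)$ is the program with right-hand side $b$, the common columns, and the columns of the actions in $S$.

The rule is arbitrary. It need not be continuous or computable, and there need be no uniform bound on the number of columns per action.

DEFINITION. A separable formulation *retains* average (bias) optimal policies on a class of models if the following holds for each model $T$ in the class. The program $LP(T)$ has an optimal solution, and in every extreme optimal solution the actions that have a positive variable include an average (bias) optimal policy of $T$.

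This is a weak requirement. Nothing is asked of the optimal value, and no method is prescribed for finding the policy among the retained actions.

Let $\delta_i$ be the $i$th unit vector and let $\beta$ be a strictly positive probability vector. In the formulation of [15], $b=(0,\beta)$ and the action $(i,r,p)$ has the two columns

$$(\delta_i-p,\ \delta_i\,;\ r)\qquad\text{and}\qquad(0,\ \delta_i-p\,;\ 0).$$

The first $N$ equations add up to zero, so one of them can be deleted. By [15, Theorem 7], the resulting formulation with $2N-1$ equations retains average optimal policies on all models.

### 2.3 *Review of the Main Results*

(i) A separable formulation that retains average optimal policies on all deterministic models has at least $2N-1$ equations (Theorem 1).

(ii) For $N\ge3$, no separable formulation with one column per action, continuous in $p$, retains average optimal policies on all models (Theorem 2).

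(iii) No separable formulation retains bias optimal policies on all two-state models, even if every chain is irreducible and aperiodic (Theorem 3).

(iv) For a two-state example with $m$ competing actions, a program whose coefficients are affine in the rewards needs at least $(m-3)/7$ equations to give the bias optimal action. This holds whether the action is to be retained by every extreme optimal solution or computed by some rule from an arbitrary optimal solution (Theorem 4).

These results concern one program that is exact for all real rewards. They do not apply when the data have a precision bounded in advance, as in [13]. In (i)–(iii) the same $d$ must serve for any number of actions, and a prior analysis of the chain structure, such as that of Bather [2], is excluded by separability. In (iv) such an analysis is allowed.

## 3. Average Expected Reward

### 3.1 *Some Lemmas*

Fix a separable formulation. For a finite set $S$ of actions put

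$$Q(S)=\{v\in\mathbf R^d\mid A_j^Tv\ge c_j\text{ for all columns of }LP(S)\},\qquad V(S)=\inf_{v\in Q(S)}b^Tv .$$

Then $Q(S\cup S')=Q(S)\cap Q(S')$, and $V$ does not decrease when actions are added. Let $G(S)$ be the set of points at which the infimum is attained.

Suppose the formulation retains optimal policies on the model $T$, for either criterion. Then $G(T)\ne\emptyset$, and

$$S\subset T,\quad V(S)=V(T)\quad\Longrightarrow\quad S\text{ contains an optimal policy of }T.\tag{1}$$

Indeed, by duality $LP(S)$ has an extreme optimal solution of value $V(T)$. Completed with zeros, it is an extreme optimal solution of $LP(T)$.

Call $e\in S$ *essential* in $S$ if $V(S\setminus\{e\})<V(S)$. By (1), an action that belongs to every optimal policy of $T$ is essential in $T$. By monotonicity,

$$e\text{ essential in }T,\quad S\subset T,\quad V(S)=V(T)\quad\Longrightarrow\quad e\in S\text{ and }e\text{ is essential in }S.\tag{2}$$

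The first lemma is a variant of the Helly-type bound on the number of support constraints of a convex program (see Calafiore and Campi [6]).

LEMMA 1. *If $G(S)\neq\emptyset$ and $k$ actions are essential in $S$, then $k+\dim G(S)\le d$.*

PROOF. Take $v$ in the relative interior of $G(S)$. For each essential $e$, take $v_e\in Q(S\setminus\{e\})$ with $b^Tv_e<V(S)$. It suffices to show that the vectors $v_e-v$ are linearly independent modulo the subspace parallel to $G(S)$.

If they are not, that subspace contains a vector $y=\sum_e\lambda_e(v_e-v)$ with some $\lambda_e>0$. After scaling, $\sum_e|\lambda_e|\le\frac12$ and $v+2y\in G(S)$. Consider the point

$$v+\sum_{\lambda_e>0}\lambda_e(v_e-v)=v+y+\sum_{\lambda_e<0}|\lambda_e|(v_e-v).$$

The left side shows that its objective value is less than $V(S)$, and that it satisfies all constraints except possibly those of the actions with $\lambda_e>0$. The right side is a convex combination of $v$, $v+2y$ and the $v_e$ with $\lambda_e<0$, so it satisfies those constraints too. This contradicts the definition of $V(S)$. Q.E.D.

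The next lemma takes the place of a continuity assumption. Its use of countability follows the idea of Debreu's proof [8] that the lexicographic order has no real-valued representation.

LEMMA 2. *Let $\mathcal X$ be a finite set of actions, and let $\mathcal Y=\{a_k(g)\mid 1\le k\le K,\ 0<g<\frac12\}$ be a family of further actions. Suppose $Q(S)\ne\emptyset$ for all finite $S\subset\mathcal X\cup\mathcal Y$. Then there are a finite set $Y^0\subset\mathcal Y$ and a set $\Gamma\subset(0,\frac12)$, omitting only countably many points of this interval, with the following property.*

*For each finite $Y$ with $Y^0\subset Y\subset\mathcal Y$ there are sets $\Gamma_Y(g)\subset\Gamma\cap(g,\frac12)$, $g\in\Gamma$, such that:*

a. *$\Gamma_Y(g)$ accumulates at $g$.*

b. *Call $a_k(g')$ a copy of $a_k(g)$ if $g\in\Gamma$ and $g'\in\Gamma_Y(g)$. If $X\subset\mathcal X$ and $e\notin Y^0$ is essential in $T=X\cup Y$, then $e$ remains essential when finitely many copies of actions of $T\setminus\{e\}$ are added to $T$.*

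PROOF. Choose $Y^0$ to minimize $\sum_{X\subset\mathcal X}\dim Q(X\cup Y^0)$. For $Y\supset Y^0$, the affine hull of $Q(X\cup Y)$ then depends only on $X$. Take a countable dense subset of each of these finitely many affine hulls, and let $\Delta$ be their union. By convexity, $\Delta\cap Q(X\cup Y)$ is dense in $Q(X\cup Y)$ whenever $Y\supset Y^0$.

For finite $\Delta'\subset\Delta$, call $g$ and $g'$ *$\Delta'$-equivalent* if

$$\Delta'\cap Q(\{a_k(g)\})=\Delta'\cap Q(\{a_k(g')\}),\qquad k=1,\dots,K.$$

As $\Delta'$ varies, only countably many equivalence classes $C$ arise. Call $g\in C$ *exceptional* for $C$ if $C\cap(g,g+1/n)$ is countable for some $n$.

Each class has only countably many exceptional points. To see this, fix $n$ and an interval shorter than $1/n$. The corresponding exceptional points in this interval are covered by the countable sets $C\cap[g_l,g_l+1/n)$, where the $g_l$ are such points and tend to their infimum, or equal it if it is attained. Let $\Gamma$ consist of the points that are exceptional for no class.

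Now let $Y$ be given. For each pair $(X,e)$ as in b, density gives a point $v\in\Delta\cap Q(T\setminus\{e\})$ with $b^Tv<V(T)$. Let $\Delta'$ be the finite set of these points, and let $\Gamma_Y(g)$ consist of the $g'\in\Gamma$ that exceed $g$ and are $\Delta'$-equivalent to it. Then a holds. The point $v$ chosen for $(X,e)$ satisfies the constraints of every copy of an action of $T\setminus\{e\}$. Hence the enlarged set $T'$ satisfies

$$V(T'\setminus\{e\})\le b^Tv<V(T)\le V(T').\qquad\text{Q.E.D.}$$

The last lemma is a case of Lovász's colorful Helly theorem (see [1]). We include a short proof.

LEMMA 3. *Let $G$ be a nonempty convex set. For $j=1,\dots,n$ let $G_j^+$ and $G_j^-$ be disjoint convex subsets of $G$. If $\bigcap_jG_j^{\tau_j}\ne\emptyset$ for every sign vector $\tau$, then $\dim G\ge n$.*

PROOF. Choose $v_\tau\in\bigcap_jG_j^{\tau_j}$. For each $j$, the convex hulls of $\{v_\tau\mid\tau_j=+\}$ and $\{v_\tau\mid\tau_j=-\}$ are disjoint polytopes. So there is an affine function $\psi_j$ that has the strict sign $\tau_j$ at every $v_\tau$. If $\dim G<n$, some nontrivial combination $\sum_j\lambda_j\psi_j$ is constant on $G$. But if $\tau$ agrees in sign with $\lambda$, this combination is positive at $v_\tau$ and negative at $v_{-\tau}$. Q.E.D.

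### 3.2 *The Number of Equations*

THEOREM 1. *A separable formulation that retains average optimal policies on all deterministic models with $N$ states has at least $2N-1$ equations. This number is attained by the formulation of* [15].

REMARK. Suppose in addition that $V(T)$ depends only on the optimal average reward vector of $T$, as it does in [15]. Then there is a short proof, using models with at most three actions per state.

Let $T$ consist of the loops $\ell_i(0)$, all of which are essential. For $j<N$ consider the moves $j\to j+1$ and $j+1\to j$, each with reward 1. Adding one move from every pair leaves the optimal average reward at zero, and hence leaves $V$ unchanged. Adding both moves of one pair increases $V$, by (1). Lemma 3 gives $\dim G(T)\ge N-1$, and Lemma 1 gives $d\ge2N-1$.

In general, a move that no optimal policy uses may still increase $V$. The proof below arranges that such moves stay essential, so that each pair of neighboring states costs one extra equation in either case.

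PROOF. Assume $d\le2N-2$. We first choose an extremal configuration of actions. Three propositions describe it, and a count of essential actions then gives a contradiction.

Put $\rho_n=3^{(2N)^n}$, so that $\rho_n\ge3$ and $\rho_{n+1}=\rho_n^{2N}$. We call $j\in\{1,\dots,N-1\}$ a *link*. The *arcs* at link $j$ are the forward moves $j\to j+1$ with reward $s$ and the backward moves $j+1\to j$ with reward $-s$, for $s=0,1,\dots,\rho_N$. Apply Lemma 2 with $\mathcal X$ the set of all arcs and $a_i(g)=\ell_i(g)$. In this proof all loops have rewards in $(0,\frac12)$.

For integers $0\le s\le t\le\rho_N$, let $X_j[s,t]$ consist of the forward arcs at $j$ with reward at most $s$ and the backward arcs at $j$ with reward at most $-t$. Two opposite arcs in this set have total reward at most zero. The set grows when the interval shrinks.

A *box* $I$ over a set $O$ of links assigns such an interval $I_j$ to each $j\in O$. We write $X(I)$ for the union of the corresponding sets of arcs. The *width* of $I$ is the least length of its intervals, or $\infty$ if $O=\emptyset$. For boxes over the same links, $J\subset I$ means that $J_j\subset I_j$ for all $j$.

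A *stage* $(Y,F,O,I,w)$ consists of a finite set $Y\supset Y^0$ of loops with at least one in each state, a box $I$ over $O$, a positive integer $w$, and a set $F$ of arcs that has an arc at link $j$ if and only if $j\notin O$. Writing $g_i$ for the largest reward of a loop of $Y$ in state $i$, we require three conditions.

(S1) All $g_i$ belong to $\Gamma$, and $g_j=g_{j+1}$ for $j\in O$. At each link $j\notin O$, one of the following holds:

- every arc of $F$ at $j$ leads to a state with strictly smaller $g$;
- $g_j=g_{j+1}$, $F$ has arcs at $j$ in both directions, and any two opposite ones have total reward at most zero.

(S2) For every box $J\subset I$ of width at least $w$, all arcs of $F$ are essential in $Y\cup F\cup X(J)$.

(S3) The width of $I$ is at least $\rho_{|O|+1}w$.

A stage exists. Take $g\in\Gamma$ above all rewards in $Y^0$, and form $Y$ by adding $\ell_1(g),\dots,\ell_N(g)$ to $Y^0$. Let $O$ contain all links, and take $I_j=[0,\rho_N]$, $F=\emptyset$ and $w=1$.

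Fix a stage for which $n=|O|$ is least, and put $\rho=\rho_n$. Let

$$\mu=\max\{V(Y\cup F\cup X(J))\mid J\subset I\text{ has width at least }w\},$$

and let $J^*$ attain the maximum.

PROPOSITION 1. *There are a set $F'\subset X(J^*)$, an integer $w'\ge w$, and a box $I'$ over $O'=\{j\in O\mid F'\text{ has no arc at }j\}$ of width at least $\rho w'$, with the following property. For every box $J\subset I'$ of width at least $w'$, the model*

$$T_J=Y\cup F\cup F'\cup X(J)$$

*satisfies $V(T_J)=\mu$, and all arcs of $F\cup F'$ are essential in it.*

PROOF. Consider pairs $(F',I')$ in which $F'\subset X(J^*)$ and $I'$ is a box over the corresponding set $O'$, of width at least $w$, with $I'_j\subset I_j$. The *value* of the pair is $V(Y\cup F\cup F'\cup X(I'))$.

Complete $I'$ by the intervals of $J^*$ at the links of $O\setminus O'$. This gives a box $\hat J\subset I$ of width at least $w$ with $F'\cup X(I')\subset X(\hat J)$. Hence the value of a pair is at most $\mu$. If it equals $\mu$, then by (S2) and (2) the arcs of $F$ are essential in $Y\cup F\cup F'\cup X(I')$.

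Call a pair *good* if its value is $\mu$, $|F'|\le2N-2$, and the width of $I'$ is at least $\rho^{|F'|+1}w$. To find a good pair, take a minimal $F'\subset X(J^*)$ with $V(Y\cup F\cup F')=\mu$. Its arcs are essential in this model, so $|F'|\le d\le2N-2$ by Lemma 1. Let $I'$ be the restriction of $I$ to $O'$. Its width is at least $\rho^{2N}w$ by (S3), so the pair is good.

Now take a good pair with $k=|F'|$ least, and put $w'=\rho^kw$. Let $J\subset I'$ have width at least $w'$. Since $X(J)\supset X(I')$, the pair $(F',J)$ has value $\mu$, and the arcs of $F$ are essential in $T_J$.

Suppose that an arc $e\in F'$, at link $j$, is not essential in $T_J$. Remove $e$ from $F'$. If it was the only arc of $F'$ at $j$, extend $J$ by the interval $I_j$. The new pair has value $\mu$, $k-1$ arcs and width at least $\rho^kw$. It is therefore good, contrary to the choice of $k$.

PROPOSITION 2. *$F'=\emptyset$.*

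PROOF. Otherwise $|O'|<n$, and it suffices to construct a stage over $O'$.

Define $h_1=N$. Put $h_{j+1}=h_j-1$ if $F'$ has arcs at $j$ and all are forward, $h_{j+1}=h_j+1$ if it has arcs at $j$ and all are backward, and $h_{j+1}=h_j$ otherwise. Then $1\le h_i\le2N-1$.

For each distinct value $\gamma$ among $g_1,\dots,g_N$, choose $\gamma^{(1)}<\dots<\gamma^{(2N-1)}$ in $\Gamma_Y(\gamma)$, all smaller than every $g_i$ that exceeds $\gamma$. This is possible by Lemma 2a. Put

$$g_i'=g_i^{(h_i)},\qquad Y'=Y\cup\{\ell_i(g_i')\mid 1\le i\le N\}.$$

We check that $(Y',F\cup F',O',I',w')$ is a stage. Strict inequalities between the $g_i$ are preserved. An equality $g_j=g_{j+1}$ is broken exactly when $F'$ has arcs at $j$ in just one direction, and these arcs then lead to the smaller value. Opposite arcs of $F'$ have total reward at most zero, because they lie in $X(J^*)$. This proves (S1).

The new loops are copies of loops of $Y$, so (S2) follows from Proposition 1 and Lemma 2b. Finally, $I'$ has width at least $\rho_nw'\ge\rho_{|O'|+1}w'$, which is (S3). This contradicts the choice of $n$.

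Thus $O'=O$. Let $T=Y\cup F\cup X(I')$. By Proposition 1, $V(T)=\mu$ and all arcs of $F$ are essential in $T$.

A cycle of a policy of $T$ is either a loop or a pair of opposite arcs, and such a pair has mean reward at most zero. No arc of $T$ leads to a state with larger $g$. Hence the optimal average reward of $T$ in state $i$ is $g_i$, and $0<g_i<\frac12$.

PROPOSITION 3. *$\dim G(T)\ge n$.*

PROOF. For $j\in O$ with $I_j'=[s,t]$, put

$$G_j^+=G(T)\cap Q(X_j[t-w',t]),\qquad G_j^-=G(T)\cap Q(X_j[s,s+w']).$$

Choosing one of these two intervals for each $j$ gives a box $J\subset I'$ of width at least $w'$. Since $T_J\supset T$ and $V(T_J)=\mu$, any point of $G(T_J)$ lies in all the chosen sets.

Suppose $G_j^+\cap G_j^-\ne\emptyset$. Then $T'=T\cup X_j[t-w',t]\cup X_j[s,s+w']$ satisfies $V(T')=\mu$. By (1), $T$ contains an average optimal policy of $T'$. But $t-s\ge3w'$, so $T'$ has a cycle with mean reward

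$$\tfrac12\big((t-w')-(s+w')\big)\ge\tfrac12,$$

which no policy of $T$ attains. Hence $G_j^+$ and $G_j^-$ are disjoint, and Lemma 3 applies.

It remains to count. Let $S$ be a minimal subset of $T$ with $V(S)=\mu$. Every action of $S$ is essential in $S$, and $G(S)\supset G(T)$. By (1), $S$ contains an average optimal policy $f$ of $T$. By (2), it contains $F$.

The policy $f$ cannot use an arc that leads to a smaller $g$, and it cannot use two opposite arcs. So at each of the $N-1-n$ links outside $O$, some arc of $F$ does not belong to $f$. Therefore $|S|\ge N+(N-1-n)$. Lemma 1 and Proposition 3 now give

$$d\ge|S|+\dim G(S)\ge2N-1,$$

contrary to our assumption. The last assertion of the theorem was verified in §2.2. Q.E.D.

### 3.3 *The Number of Variables*

The second variable of an action cannot be traded for additional equations, as long as the columns are continuous.

THEOREM 2. *Let $N\ge3$. Suppose a separable formulation assigns one column to each action $(i,r,p)$, and that this column is continuous in $p$ for fixed $i$ and $r$. Then, whatever its number of equations, it does not retain average optimal policies on all models.*

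PROOF. Suppose it does. For $0<q<1$ and $0<\epsilon\le1$, let $a(r,q,\epsilon)$ be the action in state 1 that earns $r$ and moves to states 1, 2, 3 with probabilities $1-\epsilon$, $\epsilon q$, $\epsilon(1-q)$. We consider only models made of these actions and of loops. Among them choose $T_0$ with $\dim Q(T_0)$ least, and let $H$ be the affine hull of $Q(T_0)$. For every such model $T\supset T_0$, the affine hull of $Q(T)$ is also $H$.

Let $r$ exceed all rewards in $T_0$. Write the dual constraint of $\ell_1(r)$ as $\psi(v)\ge0$, with $\psi$ affine. This loop is essential in $T_0\cup\{\ell_1(r)\}$, so $\psi$ does not vanish identically on $H$. Consequently,

$$\psi>0\text{ on the relative interior of }Q(T)\quad\text{whenever }T\supset T_0\cup\{\ell_1(r)\}.\tag{3}$$

Put $T_1=T_0\cup\{\ell_1(r),\ell_2(r+2),\ell_3(r+1)\}$. Choose $0<q_1<\dots<q_{d+1}<1$, all larger than every $q$ that occurs in $T_0$. For $k=1,\dots,d+1$ we construct an action $e_k=a(r,q_k,\epsilon_k)$, the model $T_{k+1}=T_k\cup\{e_k\}$, and a point $v_k\in Q(T_k)$ with $\psi(v_k)>0$.

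As $\epsilon\to0$, the column of $a(r,q_k,\epsilon)$ tends to that of $\ell_1(r)$. So we can choose $\epsilon_k$ such that $v_1,\dots,v_{k-1}$ satisfy the constraint of $e_k$. The optimal average reward of $T_{k+1}$ in state 1 is $r+1+q_k$, and only $e_k$ attains it. Hence $V(T_k)<V(T_{k+1})$. Choose $v_k$ in the relative interior of $Q(T_k)$ with $b^Tv_k<V(T_{k+1})$. By (3), $\psi(v_k)>0$.

At the end we have $v_k\in Q(T_{d+2}\setminus\{e_k\})$ and $b^Tv_k<V(T_{d+2})$ for every $k$. Thus $T_{d+2}$ has $d+1$ essential actions, which contradicts Lemma 1. Q.E.D.

## 4. Bias Optimality

### 4.1 *Separable Programs*

Both theorems of this section use the same models.

EXAMPLE. There are two states. State 2 has one action, which earns 0 and leads to state 1. An action in state 1 is described by a pair $(g,q)$ with $g\in\mathbf R$ and $0<q<1$. It earns $(1+q)g$, moves to state 2 with probability $q$, and otherwise stays in state 1.

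The chain of this action is irreducible and aperiodic, with stationary distribution $(1,q)/(1+q)$. Its average reward is $g$. Its bias satisfies $u_1-u_2=g$ and $u_1+qu_2=0$, so

$$u_1=\frac{gq}{1+q},\qquad u_2=u_1-g.$$

Hence, if the largest $g$ in a model is positive, the bias optimal action is unique: among the actions with the largest $g$, it is the one with the largest $q$.

THEOREM 3. *No separable formulation, with any finite number of equations, retains bias optimal policies on all models of the Example.*

PROOF. Suppose there is one with $d$ equations. Let $a_k(g)$ be the action $(g,k/(d+2))$, for $k=1,\dots,d+1$. Apply Lemma 2 with $\mathcal X$ consisting of the action of state 2.

Choose $g_{d+1}\in\Gamma$ larger than every $g$ that occurs in $Y^0$, and put

$$Y_{d+1}=Y^0\cup\{a_l(g_{d+1})\mid l\le d+1\}.$$

For $k=d,d-1,\dots,1$, choose $g_k\in\Gamma_{Y_{k+1}}(g_{k+1})$ and put

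$$Y_k=Y_{k+1}\cup\{a_l(g_k)\mid l\le k\}.$$

For each $k$, the action $e_k=a_k(g_k)$ is the unique bias optimal action of $\mathcal X\cup Y_k$, so it is essential there. The actions added in forming $Y_k$ are copies of the actions $a_l(g_{k+1})$ with $l\le k$, none of which is among $e_{k+1},\dots,e_{d+1}$. By Lemma 2b and induction, $e_{k+1},\dots,e_{d+1}$ are still essential in $\mathcal X\cup Y_k$. So $\mathcal X\cup Y_1$ has $d+1$ essential actions, which contradicts Lemma 1. Q.E.D.

REMARK. The proofs of Theorems 1 and 3 use only property (1), the convexity of the constraint sets, and the attainment of the minimum for each model. Both lower bounds therefore hold also for convex programs with $d$ variables and a fixed linear objective, in which each action contributes an arbitrary convex constraint, provided that the minimum is attained and (1) is required.

### 4.2 *Programs Affine in the Rewards*

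We now drop separability. Fix $0<q_1<\dots<q_m<1$. For $g\in\mathbf R^m$, consider the model of the Example with the actions $(g_a,q_a)$, $a=1,\dots,m$. Let $LP(g)$ be the program

$$\text{maximize } c(g)^Tz\quad\text{subject to } A(g)z=b(g),\quad z\ge0,$$

with $d$ equations and any fixed finite number of variables. Every entry of $A$, $b$ and $c$ is an affine function of $g$, or equivalently of the rewards. Since the $q_a$ are fixed, the program may depend on the transition probabilities in any way. Write $V(g)$ for its optimal value.

THEOREM 4. *Suppose that $LP(g)$ has an optimal solution for every $g\in\mathbf R^m$, and that $m>7d+3$. Then both of the following hold.*

a. *Let each variable be assigned to at most one of the $m$ actions, in any fixed way. There are a vector $g$ with a unique bias optimal action and an extreme optimal solution of $LP(g)$ in which all variables of that action are zero.*

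b. *There are vectors $g$ and $g'$, whose bias optimal actions are unique and different, such that $LP(g)$ and $LP(g')$ have an optimal solution in common.*

REMARK. Part a excludes an analogue of [15, Theorem 7], which selects actions with positive variables. Part b excludes every rule that computes the policy from an arbitrary optimal solution alone, as the rule of [15, Theorem 8b] does.

PROOF. We first find a subspace of small codimension on which the program is stable, and then a point of that subspace at which most actions are tied. Breaking the ties one at a time will prove both assertions. Stability under a constant rank condition is classical (cf. Dantzig, Folkman and Shapiro [7]). What we need here is that it can be arranged with $O(d)$ linear equations and one polynomial of degree $O(d)$.

PROPOSITION 4. *There are a nonempty affine subspace $\Lambda\subset\mathbf R^m$, defined by $2d+1$ linear equations, and a polynomial $\pi$ of degree at most $2d$, not identically zero on $\Lambda$, with the following property. Each $g^0\in\Lambda$ with $\pi(g^0)\ne0$ is the center of an open ball $\Omega$ of $\Lambda$ such that:*

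(i) *the restriction of $V$ to $\Omega$ is lower semicontinuous;*

(ii) *for some constant $C$, every $LP(g)$ with $g\in\Omega$ has an optimal solution with at most $d$ positive variables and $\sum_jz_j\le C$.*

PROOF. Let $W_j(g)=(A_j(g),c_j(g))$. The vectors $\lambda\ge0$ with $\sum_j\lambda_jW_j(g)=0$ form a convex cone, so they have a largest support $Z(g)$. Choose a $g$ for which $|Z(g)|$ is greatest. Call this set $Z$, and fix a corresponding $\lambda$ with support $Z$. The $d+1$ equations

$$\sum_j\lambda_jW_j(g)=0\tag{4}$$

define a nonempty affine subspace $\Lambda_1$. On it $Z(g)\supset Z$, and hence $Z(g)=Z$.

Similarly, the feasible solutions of $LP(g)$ have a largest support $U(g)$. Choose $g\in\Lambda_1$ for which $|U(g)|$ is greatest. Call this set $U$, and fix a corresponding feasible solution $z^0$ with support $U$. Put

$$\Lambda=\{g\in\Lambda_1\mid A(g)z^0=b(g)\}.$$

Throughout $\Lambda$, the vector $z^0$ is feasible and $U(g)=U$.

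Consider the matrices $A_U(g)=(A_j(g))_{j\in U}$ and $W_Z(g)=(W_j(g))_{j\in Z}$ for $g\in\Lambda$. The first has rank at most $d$. So has the second, because by (4) every dual feasible $v$ makes $(v,-1)$ orthogonal to its columns. For each matrix take a minor of largest order that is not identically zero on $\Lambda$, an empty minor being 1. Let $\pi$ be the product of the two minors.

Near $g^0$ in $\Lambda$ both ranks are constant. Hence the Moore–Penrose inverses of the two matrices, and the orthogonal projections onto their kernels and column spaces, are continuous there.

To prove (i), let $g\in\Lambda$ be near $g^0$. Mixing an optimal solution of $LP(g)$ with $z^0$ gives a feasible $z$ with support $U$ and value as close to $V(g)$ as we wish. For $g'\in\Lambda$, project $z-z^0\in\mathbf R^U$ onto the kernel of $A_U(g')$ and add $z^0$. The result satisfies the equations of $LP(g')$ and tends to $z$ as $g'\to g$, so it is eventually feasible. Thus $\liminf_{g'\to g}V(g')\ge V(g)$.

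To prove (ii), note that by Farkas' lemma the $j$th dual constraint holds with equality at all dual feasible points only if $j\in Z$. So at $g^0$ there is a dual feasible $v^0$ whose slacks are positive outside $Z$. Project $(v^0,-1)$ onto the orthogonal complement of the columns of $W_Z(g)$, and scale the result to the form $(v(g),-1)$. On a small ball $\Omega$ the vector $v(g)$ is bounded, its slacks are zero on $Z$, and its other slacks are at least some $\delta>0$.

For an optimal solution $z$ of $LP(g)$ we obtain

$$c(g)^Tz^0\le V(g)\le b(g)^Tv(g),\qquad \delta\sum_{j\notin Z}z_j\le b(g)^Tv(g)-V(g).$$

So $V(g)$ and the $z_j$ with $j\notin Z$ are bounded, uniformly on $\Omega$. The same then holds for

$$y=W_Z(g)z_Z=(b(g),V(g))-\sum_{j\notin Z}z_jW_j(g).$$

Replace $z_Z$ by $W_Z(g)^+y+\kappa\lambda_Z$, where $+$ denotes the Moore–Penrose inverse. If $\Omega$ is small enough, the first term is uniformly bounded, so one constant $\kappa$ makes this vector nonnegative for all $g\in\Omega$. By (4), the new solution is still optimal, and it is uniformly bounded. Finally, the minimum of $\sum_jz_j$ over the optimal solutions is attained at an extreme point, which has at most $d$ positive variables. This proves (ii).

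PROPOSITION 5. *There are a number $t>0$, a set $R$ of at most $6d+2$ actions, and a point $g^0\in\Lambda$ with $\pi(g^0)\ne0$, such that $g^0_a<t$ for $a\in R$ and $g^0_a=t$ for $a\notin R$. For each $a\notin R$, some direction parallel to $\Lambda$ decreases $g_a$ and leaves the other coordinates outside $R$ unchanged.*

PROOF. Take $t>0$ larger than all coordinates of some point of $\Lambda$, and put $x_a=t-g_a$. In these coordinates $\Lambda$ is given by a system $Bx=\eta$ of $2d+1$ equations that has a strictly positive solution.

Let $R_0$ index a basis of the columns of $B$. For small $\epsilon>0$, the vector $\eta-\epsilon\sum_{a\in R_0}B_a$ is a nonnegative combination of columns of $B$. By Carathéodory's theorem, $2d+1$ columns suffice. Hence there is a solution $x^1\ge0$ whose support $R_1$ contains $R_0$ and has at most $4d+2$ elements.

The $x_a$ with $a\notin R_0$ are free coordinates on $\Lambda$. In these coordinates $\pi$ is a nonzero polynomial of degree at most $2d$. Form $R$ by adding to $R_1$ the indices of the variables in one of its monomials. Then $|R|\le6d+2$, and $\pi$ is not identically zero on the subspace of $\Lambda$ where $x_a=0$ for all $a\notin R$.

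In this subspace, the points with $x_a>0$ for all $a\in R$ form an open set. It is nonempty, as a small perturbation of $x^1$ shows. So it contains a point where $\pi\ne0$, and this point gives $g^0$. The required direction is obtained by increasing $x_a$ and adjusting the coordinates in $R_0$.

We can now prove the theorem. Take $g^0$ from Proposition 5, and $\Omega$ and $C$ from Proposition 4. Let $a_1>a_2>\dots>a_n$ be the actions outside $R$. Then

$$n\ge m-6d-2\ge d+2.\tag{5}$$

For $k=1,\dots,n$ put

$$\Phi_k=\{g\in\Omega\mid g_a=t\text{ for }a\in\{a_k,\dots,a_n\},\ \ g_a<t\text{ for all other }a\}.$$

On $\Phi_k$ the unique bias optimal action is $a_k$. By Proposition 5, $g^0\in\Phi_1$, and $\Phi_k\subset\operatorname{cl}\Phi_{k+1}$ for $k<n$.

Let $H_n$ be the set of pairs $(g,z)$ in which $g\in\Phi_n$ and $z$ is an optimal solution of $LP(g)$ as in (ii). For $k=n-1,\dots,1$ define

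$$H_k=\{(g,z)\in\operatorname{cl}H_{k+1}\mid g\in\Phi_k\}.$$

By downward induction, every $g\in\Phi_k$ occurs in a pair of $H_k$, because the solutions are bounded. Moreover, for each $(g,z)\in H_k$ the vector $z$ is an optimal solution as in (ii). Indeed, feasibility and the two bounds pass to the limit, and (i) gives $c(g)^Tz\ge V(g)$.

Let $S_k$ be the projection of $H_k$ on the $z$-coordinates. Then

$$\emptyset\ne S_k\subset\operatorname{cl}S_{k+1},\qquad k=1,\dots,n-1.\tag{6}$$

a. Suppose the assertion is false. The support of an optimal solution contains the support of an extreme optimal solution, so every $z\in S_k$ has a positive variable assigned to $a_k$. Choose $z^1\in S_1$. By (6), we can successively choose $z^{k+1}\in S_{k+1}$ so close to $z^k$ that its support contains that of $z^k$. Then $z^n$ has at least $n$ positive variables. It has at most $d$, which contradicts (5).

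b. Suppose the assertion is false. Then $S_k$ and $S_{k+1}$ are disjoint, so (6) gives $S_k\subset\operatorname{cl}S_{k+1}\setminus S_{k+1}$. The sets $S_k$ are semialgebraic by the Tarski–Seidenberg theorem. Every nonempty semialgebraic set $S$ satisfies $\dim(\operatorname{cl}S\setminus S)<\dim S$ [4, Proposition 2.8.13]. Hence

$$0\le\dim S_1<\dim S_2<\dots<\dim S_n.$$

But $S_n$ lies in a finite union of coordinate subspaces of dimension at most $d$. So $n\le d+1$, which again contradicts (5). Q.E.D.

REMARKS. 1. For this example the order $m$ in Theorem 4 is exact. Put $h_a=g_aq_a/(1+q_a)$ and consider

$$\begin{array}{ll}
\text{maximize}&\sum_ah_az_a\\
\text{subject to}&\sum_az_a=1,\\
&\sum_ag_az_a-s_k=g_k,\qquad k=1,\dots,m,\\
&z\ge0,\quad s\ge0.
\end{array}$$

This program is affine in $g$ and has $m+1$ equations. The feasible $z$ are the distributions on the average optimal actions, and the optimal $z$ are the distributions on the bias optimal actions.

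2. In Theorem 4, "affine" cannot be replaced by "quadratic". Consider the problem of minimizing $t$ over $(t,M)\in\mathbf R^2$ subject to

$$t\ge M(g_a-g_1)+h_a,\qquad (g_a-g_k)^2M\ge(g_a-g_k)(h_k-h_a+1),\qquad a,k=1,\dots,m.$$

It is feasible and bounded below by $h_1$. If $g_a>g_k$, the second constraint gives $Mg_a+h_a>Mg_k+h_k$. So a constraint of the first kind can be tight only for a bias optimal action. The dual is a program with two equations. In each of its optimal solutions, the variables of the constraints of the first kind form a distribution on the bias optimal actions. Each column depends on at most two actions. Thus Theorem 3 also fails for the Example if columns may belong to pairs of actions.

3. Theorems 3 and 4 use only models with a unique bias optimal policy. They therefore apply to every criterion that selects a nonempty subset of the bias optimal policies, in particular to the $n$-discount criteria with $n\ge0$ (see Denardo [9]) and to Blackwell optimality.

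## References

1. BÁRÁNY, I., "A Generalization of Carathéodory's Theorem," *Discrete Math.*, Vol. 40 (1982), pp. 141–152.
2. BATHER, J. A., "Optimal Decision Procedures for Finite Markov Chains. Part III: General Convex Systems," *Adv. Appl. Prob.*, Vol. 5 (1973).
3. BLACKWELL, D., "Discrete Dynamic Programming," *Ann. Math. Statist.*, Vol. 33 (1962), pp. 719–726.
4. BOCHNAK, J., COSTE, M. AND ROY, M.-F., *Real Algebraic Geometry*, Springer, Berlin, 1998.
5. BOONE, V. AND TUYNMAN, A., "Towards Blackwell Optimality: Bellman Optimality Is All You Can Get," arXiv:2510.13476, 2025.
6. CALAFIORE, G. AND CAMPI, M. C., "Uncertain Convex Programs: Randomized Solutions and Confidence Levels," *Math. Programming*, Vol. 102 (2005), pp. 25–46.
7. DANTZIG, G. B., FOLKMAN, J. AND SHAPIRO, N., "On the Continuity of the Minimum Set of a Continuous Function," *J. Math. Anal. Appl.*, Vol. 17 (1967), pp. 519–548.
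8. DEBREU, G., "Representation of a Preference Ordering by a Numerical Function," in R. M. Thrall, C. H. Coombs and R. L. Davis (eds.), *Decision Processes*, Wiley, New York, 1954, pp. 159–165.
9. DENARDO, E. V., "Markov Renewal Programs with Small Interest Rates," *Ann. Math. Statist.*, Vol. 42 (1971), pp. 477–496.
10. ———, "Computing a Bias-Optimal Policy in a Discrete-Time Markov Decision Problem," *Operations Res.*, Vol. 18 (1970), pp. 279–289.
11. ——— AND FOX, B. L., "Multichain Markov Renewal Programs," *SIAM J. Appl. Math.*, Vol. 16 (1968), pp. 468–487.
12. D'EPENOUX, F., "Sur un Problème de Production et de Stockage dans l'Aléatoire," *Revue Française de Recherche Opérationnelle*, Vol. 14 (1960), pp. 3–16.
13. GRAND-CLÉMENT, J. AND PETRIK, M., "Reducing Blackwell and Average Optimality to Discounted MDPs via the Blackwell Discount Factor," arXiv:2302.00036, 2023.
14. HORDIJK, A., DEKKER, R. AND KALLENBERG, L. C. M., "Sensitivity-Analysis in Discounted Markovian Decision Problems," *OR Spektrum*, Vol. 7 (1985), pp. 143–151.
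15. HORDIJK, A. AND KALLENBERG, L. C. M., "Linear Programming and Markov Decision Chains," *Management Sci.*, Vol. 25 (1979), pp. 352–362.
16. MANNE, A. S., "Linear Programming and Sequential Decisions," *Management Sci.*, Vol. 6 (1960), pp. 259–267.
17. MATOUŠEK, J. AND ŠKOVROŇ, P., "Removing Degeneracy May Require a Large Dimension Increase," *Theory of Computing*, Vol. 3 (2007), pp. 159–177.
18. MATOUŠEK, J. AND TANCER, M., "On the Gap between Representability and Collapsibility," arXiv:0803.3520, 2008.
19. O'SULLIVAN, M. AND VEINOTT, A. F., JR., "Polynomial-Time Computation of Strong and n-Present-Value Optimal Policies in Markov Decision Chains," *Math. Operations Res.*, Vol. 42 (2017), pp. 577–598.
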